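# Separating nonconvex from convex–nonconvex denoising via two majorization–minimization steps

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex–nonconvex (CNC) strategy admits a nonconvex regularizer as long as the whole functional stays convex. Experiments suggest that restorations improve beyond this convexity limit, although the Bayes optimal Gaussian denoiser always minimizes a convex functional. We prove that crossing the limit gives an advantage once the size of the convex problem is taken into account. Fix any degree of nonconvexity $\bar\tau>1$, where $\bar\tau=1$ is the limit. We construct finite signal classes in $\mathbb R^n$, and models with $O(n)$ penalty terms, for which two majorization–minimization steps have expected squared error at most $2$ under unit Gaussian noise. On the same classes, every convex functional made of the least-squares fidelity and a data-independent regularizer has expected squared error at least $n^c$, unless its semidefinite description is larger than $\exp(n^c)$. Here $c>0$ depends on $\bar\tau$. A second family of classes gives a nearly linear gap and a hierarchy in the degree of nonconvexity. No complexity-theoretic hypothesis is used.

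**Keywords** nonconvex regularization · convex–nonconvex strategy · majorization–minimization · semidefinite lifts

## 1 Introduction

We study the recovery of a signal $\bar x\in\mathbb R^n$ from data $b=\bar x+z$, $z\sim N(0,I_n)$, by stationary points of

$$\mathcal J(x)=\tfrac12\|x-b\|^2+R(x).\tag{1}$$

The regularizer $R$ may be tailored to a known signal class $\mathcal K$, but it does not depend on $b$. Our main example is

$$R(x)=\sum_{i=1}^s\mu_i\,\phi((Lx)_i;a_i),\qquad \mu_ia_i\|L\|^2=\bar\tau ,\tag{2}$$

where $\phi$ is a concave sparsity penalty and $\|L\|$ is the spectral norm. For $\bar\tau\le1$ the functional is convex although $R$ is not. This is the CNC strategy [4, 19, 22].

Lanza, Morigi, Selesnick and Sgallari [16] proposed to take $\bar\tau>1$ and to minimize a sequence of CNC surrogates, a method they call CNC-MM. In their bar-code experiment the gain in signal-to-noise ratio is 3.30 dB for a convex regularizer, 5.08 dB at the convexity limit, and 7.82 dB far beyond it.

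Is the last improvement due to nonconvexity, or could a better convex functional achieve it too? Without a restriction on size, one always can. The posterior mean under any prior is the gradient of a convex function of $b$, so it minimizes a convex functional of the form (1) [12, 13]. The question is therefore whether a convex functional of manageable size can do so. We show that in general it cannot, however small $\bar\tau-1$ is.

We say that $R$ has *degree* $\tau$ if $R+\frac\tau2\|\cdot\|^2$ is convex. Thus degree $1$ means that $\mathcal J$ is convex. The *size* of $R$ is the order of a linear matrix inequality, with any number of auxiliary variables, that describes this convex function approximately (Definition 1). The *risk* of an estimator $\hat x$ is $\mathbb E\|\hat x(b)-\bar x\|^2$, with $\bar x$ uniform on $\mathcal K$.

An instance of (2) *recovers $\mathcal K$ in two steps* if, for a suitable surrogate parameter $\underline\tau\in(0,1)$, the exact CNC-MM iterates started from $x^{(0)}=0$ satisfy

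$$\mathbb E\sup_{k\ge2}\|x^{(k)}-\bar x\|^2\le2\qquad\text{for every }\bar x\in\mathcal K .\tag{3}$$

In both theorems, $\phi$ is any of the logarithmic, rational and arctangent penalties of [16].

**Theorem 1** *For every $\bar\tau>1$ there is $c>0$ such that, for arbitrarily large $n$, some finite class $\mathcal K\subset\mathbb R^n$ has the following properties.*

a) *An instance of (2) with this $\bar\tau$ and $s\le20n$ recovers $\mathcal K$ in two steps.*

b) *For every regularizer of degree $1$ and size at most $\exp(n^c)$, every measurable choice of minimizers of (1) has risk at least $n^c$.*

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $m$ be sufficiently large, let $101\le\bar\tau\le m^{1/5}$, and put $\ell=\log(\bar\tau\log m)$. Then there are $n\in[m,2m]$ and a finite class $\mathcal K\subset\mathbb R^n$ such that:*

a) *An instance of (2) with this $\bar\tau$ and $s\le20n$ recovers $\mathcal K$ in two steps.*

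b) *For every regularizer of degree $\tau$ and size $r$ with*

$$1\le\tau\le \frac{c\,\bar\tau}{\sqrt\ell},\qquad \log r\le \frac{c\,n}{\bar\tau^4\log^2n},$$

*every measurable choice of stationary points of (1) has risk at least $cn/(\bar\tau^2\ell)$.*

Taking $\bar\tau$ of order $\sqrt{\log\log n}$ in Theorem 2 shows that all convex functionals of size up to $\exp(n/\log^3n)$ have risk at least of order $n/(\log\log n)^2$. The raw data have risk $n$, so this gap is nearly the largest possible.

The proofs have three parts:

a) a signal class whose weak components are determined by its strong ones;

b) an analysis showing that the first CNC-MM step locates the strong components and the second fills in the weak ones;

c) a reduction that turns any accurate variational denoiser of low degree into a convex set of small Gaussian width containing approximations of many codewords.

Section 2 defines the surrogates and the size of a regularizer. Section 3 states the width bound that we need, and Section 4 builds the signal classes. Sections 5 and 6 contain the upper and lower bounds, which are combined in Section 7. Section 8 discusses their scope.

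### 1.1 Related work

Known lower bounds for regularized least squares concern convex penalties [3, 7, 23] or coordinate-separable ones [24]. They do not cover general CNC functionals, which include the Bayes estimator. Trade-offs between denoising risk and the complexity of particular convex relaxations were studied in [8].

Lower bounds on semidefinite descriptions rest on cone factorizations [11] and approximation by sums of squares [17]. Exponential bounds were recently obtained for matching [21], for constraint satisfaction [15], and through bounded independence [9]. Linear programs for random instances were treated in [6]. The width bound in Section 3 belongs to this line of work, and we claim no novelty for it. In particular, the use of a trace potential for a weighted Gram matrix of Fourier coefficients appears in [21], and the combination of noise with bounded independence appears in [9]. We include a full proof of the form we use.

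Our construction borrows blocks with one spike from superposition codes [14] and parity inequalities from linear programming decoding [10]. Concave penalties were added to such decoders in [18]. The underlying phenomenon, that finding a solution can be easier than certifying that no better one exists, is studied in [2]. Our contribution is the separation between variational denoisers, and the fact that it begins exactly at the convexity limit.

## 2 Penalty functions, surrogates and size

The three penalties have the form $\phi(t;a)=a^{-1}\int_0^{a|t|}f(u)\,du$, where

$$f(u)=\frac1{1+u},\qquad \frac1{(1+u/2)^2},\qquad\text{or}\qquad\frac1{1+u+u^2}.$$

In each case $f(0)=1$, $f'(0)=-1$, $f>0$, $-1\le f'\le0$ and $|f''|\le2$.

Put $\rho=\|L\|^{-2}$ and $v=Lx^{(k)}$. The method of [16, Section 4] replaces the $i$-th term of (2) by a majorant $\psi_i(t)=\mu_i\gamma_i\phi(t;\hat a_i)+\mathrm{const}$ that touches it at $v_i$. Here $0<\hat a_i<a_i$ and

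$$\gamma_i=\frac{f(a_i|v_i|)}{f(\hat a_i|v_i|)}\le1,\qquad \mu_i\gamma_i\hat a_i=\underline\tau\rho .$$

The surrogate $S_k(x)=\frac12\|x-b\|^2+\sum_i\psi_i((Lx)_i)$ is strongly convex, and $x^{(k+1)}$ is its minimizer.

On the positive half-line, $\psi_i'(|v_i|)=\mu_if(a_i|v_i|)$ and $\psi_i''(t)=\underline\tau\rho f'(\hat a_it)$. Taylor's formula therefore gives, for $t>0$,

$$\Big|\psi_i'(t)-\mu_i+\rho\big(\underline\tau t+(\bar\tau-\underline\tau)|v_i|\big)\Big|\le2\bar\tau\rho\,a_i\max(t,|v_i|)^2 .\tag{4}$$

A set has a *lift of size $r$* if it is an affine image of $\{v:M_0+\sum_jv_jM_j\succeq0\}$, with real symmetric $r\times r$ matrices $M_j$. Sizes add under intersection. A linear inequality has size $1$, and a Euclidean ball in $\mathbb R^n$ has size $n+1$.

**Definition 1** Let $\mathcal B$ be the ball of radius $n$ about the barycenter of $\mathcal K$. A regularizer $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has *degree* $\tau\ge1$ and *size* $r$ if:

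1. $G=R+\frac\tau2\|\cdot\|^2$ is proper, closed and convex;
2. some function $\widetilde G$, whose epigraph has a lift of size at most $r$, satisfies $G-1\le\widetilde G\le G+1$ on $\mathcal B$.

A point $x$ is *stationary* for (1) if

$$b+(\tau-1)x\in\partial G(x).\tag{5}$$

For $\tau=1$, stationary points are minimizers. The definition places no restriction on separability or on the magnitude of coefficients. For example, the generalized minimax-concave regularizer [22] has polynomial size in its convex regime, because $G$ is then the value of a convex quadratic program. The same holds if $G$ is an input-convex ReLU network [1] with polynomially many units.

**Lemma 1** *For $\bar\tau>1$, the regularizer (2) has degree $\bar\tau$ and size $O(ns^{3/2}\bar\tau^{1/2})$. Every cluster point of CNC-MM is stationary.*

*Proof* Let $L_i$ be the rows of $L$. Write

$$G(x)=\tfrac{\bar\tau}2\big(\|x\|^2-\rho\|Lx\|^2\big)+\sum_i\mu_i|L_ix|+\sum_ie_i(L_ix),$$

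where $e_i(t)=\mu_i\phi(t;a_i)-\mu_i|t|+\frac12\bar\tau\rho t^2$. The first term is a convex quadratic, and $0\le e_i''\le\bar\tau\rho$. Linear interpolation of $e_i$ with $P$ equal pieces has error at most $\bar\tau n^2/(2P^2)$ on $L_i\mathcal B$. Taking $P=\lceil n\sqrt{s\bar\tau}\rceil$ proves the first claim.

Tangency and the second-derivative bounds give $S_k(x)\le\mathcal J(x)+\frac{\bar\tau}2\|x-x^{(k)}\|^2$. The values $\mathcal J(x^{(k)})$ decrease, and $\mathcal J(x^{(k+1)})\le S_k(x)$ for all $x$. Hence a cluster point $x^*$ minimizes $\mathcal J+\frac{\bar\tau}2\|\cdot-x^*\|^2$, which implies (5). ∎

Thus parts a) and b) of the theorems compare estimators of the same kind. The successful model has polynomial size and a larger degree.

## 3 Gaussian width of sets with small lifts

For a bounded set $C\subset\mathbb R^m$, let $F_C(y)=\sup_{u\in C}\langle y,u\rangle$. A random sign vector is *$t$-wise independent* if any $t$ of its entries are independent and uniform.

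**Proposition 1** *Let $C\subset\mathbb R^m$ have a lift of size $r$ and lie in the ball of radius $B$ about the origin. Let $(Y,U)$ take finitely many values in $\{\pm1\}^m\times C$. Suppose that $Y$ is $4D$-wise independent, where $4D\le m$ and $2^D\ge6(r+1)^2\sqrt m$. Then, for $z\sim N(0,I_m)$,*

$$\mathbb EF_C(z)\ge\sqrt{2/\pi}\,\big(\theta\,\mathbb E\langle Y,U\rangle-B\big),\qquad \theta=\frac1{80\sqrt{\log(em/D)}} .$$

The proof is deferred to the Appendix.

## 4 The signal classes

From now on, $m$ exceeds a sufficiently large absolute constant. Choose $\alpha>0$ and $\kappa$ with $16\le\kappa\le\alpha^{-2}$, and set

$$\Lambda=4\sqrt{\log m},\qquad H=\kappa\Lambda,\qquad d=\Big\lceil\frac{\alpha^2m}{H\Lambda}\Big\rceil .$$

We assume $\alpha^2m\ge H\Lambda$. Then

$$\alpha^2m\le dH\Lambda\le2\alpha^2m,\qquad 16\alpha^2m\le dH^2\le2m,\qquad \Lambda^2\le\frac md\le\frac{H\Lambda}{\alpha^2}.\tag{6}$$

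Let $\Psi$ be the standard Gaussian tail function. We use two choices of integers $\beta$ and $N$:

- *short blocks:* $\kappa=16$ and $\beta=N=1$;
- *long blocks:* $\beta=\lfloor\log_2m\rfloor$ and $N=\lceil m^3/\Psi(H-4\Lambda)\rceil$.

Write $x=(x_0,x',x'')\in\mathbb R^n$, where $x_0\in\mathbb R$, $x''\in\mathbb R^m$, and $x'=(x_{ij})$ consists of $d$ blocks of length $2^\beta N$. Each position in a block carries a *label* in $\{\pm1\}^\beta$, and every label is used $N$ times.

Choosing one position $j_i$ in each block $i$ gives a string $\sigma\in\{\pm1\}^{d\beta}$ of label bits. Given four-element sets $I_1,\dots,I_m$ of bit indices, define the *checks*

$$y_c(\sigma)=\prod_{l\in I_c}\sigma_l,\qquad c=1,\dots,m.$$

Let $n_{ic}$ be the number of bits of block $i$ in $I_c$. Put $\nu=d\beta/m\le1$ and $\Delta=8m/d$.

**Lemma 2** *The sets $I_c$ can be chosen so that $\sum_cn_{ic}\le\Delta$ for all $i$, and $y(\sigma)$ is $\lfloor\nu^2m/400\rfloor$-wise independent for uniform $\sigma$.*

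*Proof* Choose the sets independently and uniformly. By Chernoff's bound, the first property fails with probability at most $de^{-m/(3d)}\le m^{-4}$.

Put $M=d\beta$. If the product of $j$ distinct checks is identically one, their sets cover at most $2j$ bits. The probability that this happens for some $1\le j\le M^2/(400m)$ is at most

$$\sum_j\binom mj\binom M{2j}\Big(\frac{2j}M\Big)^{4j}\le\sum_j\Big(\frac{4e^3mj}{M^2}\Big)^j\le\frac13 .$$

Otherwise all such products have mean zero, which is the second property. ∎

Fix such sets. For a reference level $h\ge1$, chosen below, the class $\mathcal K$ consists of the signals

$$\bar x_0=h,\qquad \bar x_{ij}=H\,\mathbf 1_{\{j=j_i\}},\qquad \bar x''=\alpha\,y(\sigma),$$

one for each choice of $j_1,\dots,j_d$. The coordinate $x_0$ only serves to write affine functions as linear ones, as (2) requires.

Consider the event $\mathcal E$ on which, for every block $i$,

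$$|z_{ij_i}|\le\Lambda,\qquad z_{ij}\le H-3\Lambda\quad(j\ne j_i),\qquad \sum_cn_{ic}|z''_c|\le2\Delta .\tag{7}$$

**Lemma 3** *The event $\mathcal E$ fails with probability $O(m^{-7})$.*

*Proof* The first condition fails with probability at most $2dm^{-8}$. For short blocks the same bound covers the second. For long blocks we use

$$\Psi(t+\Lambda)\le e^{-\Lambda^2}\Psi(t)\qquad(t\ge\Lambda),\tag{8}$$

which gives $d2^\beta N\Psi(H-3\Lambda)\le2m^{-11}$.

The sum in the third condition has mean at most $\Delta$ and is $2\sqrt\Delta$-Lipschitz in $z''$. By Gaussian concentration, it exceeds $2\Delta$ with probability at most $e^{-\Delta/8}\le m^{-16}$. ∎

## 5 The CNC-MM algorithm: Recovery in two steps

### 5.1 Construction of the model

Let $w=(w',w'')\in\mathbb R^{n-1}$. For a bit $l$ of block $i$, define

$$\xi_l(w)=\frac1H\sum_jw_{ij}\,\mathrm{lab}_l(j),$$

where $\mathrm{lab}_l(j)$ is the value of that bit in the label of position $j$. Put $\eta_c=w_c''/\alpha$. Let $\Pi$ be the polytope on which the following affine functions $g$ are nonnegative:

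(i) $w_{ij}$, for all $i,j$;

(ii) $H-\sum_jw_{ij}$, for all $i$;

(iii) $1\pm\eta_c$ and $\sum_{l\in I_c}(1-\varepsilon_l\xi_l)-\big(1-\eta_c\prod_{l\in I_c}\varepsilon_l\big)$, for all $c$ and $\varepsilon\in\{\pm1\}^{I_c}$.

There are at most $20n$ such functions. The polytope contains $\bar w=(\bar x',\bar x'')$ for every signal and lies in the ball of radius $2\sqrt m$. Let $w^\circ$ have entries $w^\circ_{ij}=H/(2^{\beta+2}N)$ and zero check part. Then $g(w^\circ)\ge1/n$ for every $g$.

Put $\lambda=x_0/h$. Multiplying the constant term of $g$ by $\lambda$ gives a linear form $\tilde g(x)$, with $\tilde g(\lambda h,\lambda w)=\lambda g(w)$. Set

$$T=H-2\Lambda,\qquad \underline\tau=1-8/\kappa .$$

Give the functions in (i) and (iii) the weight $W_g=\mu$, and those in (ii) the weight $W_g=\mu-T$. The eighteen functions attached to one check sum to a constant. Hence, for a constant $W$,

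$$\sum_gW_g|\tilde g(x)|=T\sum_{i,j}x_{ij}+W\lambda+2\sum_gW_g\,\tilde g(x)_- ,\tag{9}$$

where $t_-=\max(-t,0)$.

The matrix $L$ has one row for each $g$. In case (i) the row is $\tilde g$, with parameter $\mu_g=W_g$. In the other cases it is $\delta\tilde g$, with $\mu_g=W_g/\delta$. Finally, $a_g=\bar\tau\rho/\mu_g$. This is an instance of (2).

**Lemma 4** *Let $1<\bar\tau\le n$. One can take $\delta^{-1}$, $\mu$ and $h$ to be fixed powers of $n$ so that the following holds whenever $\|z\|\le n$. For all $k\ge1$,*

$$x^{(k)}=\lambda_k(h,w^{(k)}),\qquad w^{(k)}\in\Pi,\qquad \|x^{(k)}-(b_0,w^{(k)})\|\le1/n .$$

*Moreover, with $w^{(0)}=0$, the point $w^{(k+1)}$ minimizes over $\Pi$ the sum of an $n^{-1}$-Lipschitz function and*

$$\Phi_k(w)=\tfrac12\|w''-b''\|^2+\sum_{i,j}\Big[\tfrac{1-\underline\tau}2w_{ij}^2-\big(b_{ij}-T+(\bar\tau-\underline\tau)w_{ij}^{(k)}\big)w_{ij}\Big].$$

*Proof* Let $\mathcal N=\{|\lambda|\le2,\ \|(x',x'')\|\le n\}$. Suppose inductively that $x^{(k)}$ is zero or has the stated form, so that $x^{(k)}\in\mathcal N$.

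On $\mathcal N$ the forms $\tilde g$ and their gradients are bounded by $n^{O(1)}$, uniformly in $\delta,\mu,h$. In particular $1\le\|L\|^2\le1+\delta^2n^{O(1)}$. Equations (4) and (9) give, on $\mathcal N$,

$$\begin{aligned}S_k(x)={}&\tfrac12\|x-b\|^2+W\lambda+2\sum_gW_g\tilde g(x)_-\\&+\sum_{i,j}\Big[Tx_{ij}-\tfrac{\underline\tau}2x_{ij}^2-(\bar\tau-\underline\tau)x_{ij}^{(k)}|x_{ij}|\Big]+E(x).\end{aligned}\tag{10}$$

The remainder $E$ has Lipschitz constant at most $(\delta^2+\mu^{-1})n^{O(1)}$. Choose $\delta^{-1}$ and $\mu\ge2T$ large enough that this is at most $n^{-2}$.

Let $x^*=\lambda(h,w)$ minimize $S_k$ on the compact convex set

$$\Omega=\{\lambda(h,w):|\lambda-1|\le\tfrac12,\ w\in\Pi\}.$$

Along the ray through $x^*$, the term $\frac12(h\lambda-b_0)^2$ has derivative $h(h\lambda-b_0)$. The remaining terms of $S_k$ are $\mu n^{O(1)}$-Lipschitz in $\lambda$, uniformly in $h$. If $h$ is a large enough power of $n$, it follows that $|h\lambda-b_0|\le n^{-2}$ and $|\lambda-1|\le n^{-4}$.

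Now take $x=\lambda_1(h,w_1)$ close to $x^*$, and let $v=\max_gg(w_1)_-$. Replacing $w_1$ by $(w_1+nv\,w^\circ)/(1+nv)$ moves $x$ into $\Omega$ and leaves $x_0$ unchanged. This removes the third term of (10), which is at least $\mu v/2$. It changes the other terms by at most $vn^{O(1)}$, uniformly in $\mu$ and $h$. So $x^*$ is a local minimizer of $S_k$ if $\mu$ was chosen large enough. By convexity, $x^*=x^{(k+1)}$.

Finally, fix $\lambda=\lambda_{k+1}$ in (10), restrict to $w\in\Pi$, and divide by $\lambda$. The bounds on $E$, $\lambda_k$ and $\lambda_{k+1}$ show that the result differs from $\Phi_k$ by an $n^{-1}$-Lipschitz function. ∎

### 5.2 Analysis of the iterates

**Proposition 2** *If $\bar\tau\le n$ and $(\bar\tau-1)\alpha\kappa\ge400$, the model above recovers $\mathcal K$ in two steps.*

*Proof* Suppose first that $\mathcal E$ holds and $\|z\|\le n$.

*First step.* Minimize $\Phi_0$ under the constraints $w'\ge0$ and $|\eta_c|\le1$ alone. The solution has

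$$w_{ij}=\tfrac\kappa8\max(b_{ij}-T,0).$$

By (7), this lies in $[H/8,3H/8]$ at the true positions and vanishes elsewhere. Thus all $|\xi_l|\le3/8$, and the solution belongs to $\Pi$.

The function $\Phi_0$ is strongly convex with modulus $8/\kappa$. The perturbation in Lemma 4 therefore moves its minimizer by at most $\kappa/(4n)\le H/100$. Hence, for $k=1$,

$$w^{(k)}_{ij_i}\ge H/9,\qquad w^{(k)}_{ij}\le H/100\quad(j\ne j_i).\tag{11}$$

*Later steps.* We show that (11) implies $w^{(k+1)}=\bar w$, which again satisfies (11).

Let $w\in\Pi$ and $t_i=1-w_{ij_i}/H$. The other entries of block $i$ sum to at most $Ht_i$. Thus $1-\sigma_l\xi_l\le2t_i$ for each bit $l$ of that block. Constraint (iii) with $\varepsilon=\sigma|_{I_c}$ gives

$$|w''_c-\bar w''_c|\le2\alpha\sum_in_{ic}t_i .$$

Since $\alpha\Delta\le8H\Lambda/\alpha$ by (6),

$$\|w-\bar w\|\le\|w-\bar w\|_1\le(2H+2\alpha\Delta)\sum_it_i\le\frac{18H\Lambda}\alpha\sum_it_i .\tag{12}$$

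Put $q=\bar\tau-\underline\tau$, so that $qH\ge400\Lambda/\alpha$. By (7) and (11), the partial derivatives of $\Phi_k$ at $\bar w$ are:

- at most $7\Lambda-qH/9$ at a true position;
- at least $-qH/100$ at any other position of a block;
- equal to $-z''_c$ at check $c$.

Convexity of $\Phi_k$ now gives

$$\Phi_k(w)-\Phi_k(\bar w)\ge\Big(\frac{qH^2}{10}-7\Lambda H-4\alpha\Delta\Big)\sum_it_i\ge\frac{H\Lambda}\alpha\sum_it_i\ge\frac{\|w-\bar w\|}{18}.$$

An $n^{-1}$-Lipschitz perturbation cannot move this minimizer. So $w^{(k)}=\bar w$ and $\|x^{(k)}-\bar x\|\le|z_0|+1/n$ for all $k\ge2$.

*Exceptional events.* If $\|z\|\le n$ but $\mathcal E$ fails, Lemma 4 bounds the error by $|z_0|+1+4\sqrt m$. By Lemma 3, this contributes $o(1)$ to (3).

For arbitrary $z$, optimality for the surrogate gives $\|x^{(k)}-b\|\le\sum_i\mu_i\|L_i\|\le n^{O(1)}$. The event $\|z\|>n$ has probability at most $e^{-n^2/4}$, so it also contributes $o(1)$. The left side of (3) is therefore at most $1+o(1)$. ∎

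## 6 Lower bound for functionals of small size

Write $x^\flat=(x_0,x')$, so that $x=(x^\flat,x'')$. The next lemma is what allows $\bar\tau$ to be close to $1$. In long blocks the noise produces peaks almost as high as the true spike. A change of order $\Lambda$ in the data can then relocate a spike of the much larger height $H$.

**Lemma 5** *Suppose that an estimator $\hat x$ has risk at most $\epsilon^2/10$. Then there is a set $\mathcal S$ containing at least three quarters of all strings $\sigma$ with the following property. For each $\sigma\in\mathcal S$ there are a signal $u_\sigma\in\mathcal K$ with label string $\sigma$ and a vector $b^\flat_\sigma$ such that*

$$\mathbb E_{z''}\|\hat x(b^\flat_\sigma,u''_\sigma+z'')-u_\sigma\|^2\le\epsilon^2,\qquad \|b^\flat_\sigma-b^\flat_{\tilde\sigma}\|\le26\Lambda\sqrt d\quad(\sigma,\tilde\sigma\in\mathcal S).\tag{13}$$

*Proof* Call the $N$ positions of one block that share a label a *group*. There are at most $m^2$ groups. Draw a *background* consisting of the following independent objects:

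- a standard Gaussian vector $z^\flat$;
- one uniformly chosen marked position in each group;
- one value $\zeta$ for each group, standard Gaussian for short blocks, and standard Gaussian conditioned on $\zeta\ge H-4\Lambda$ for long blocks.

A string $\sigma$ selects one group in each block. Let $u_\sigma$ have its spikes at the marked positions of the selected groups. Let $b_\sigma^\flat$ equal $u_\sigma^\flat+z^\flat$, except that the marked entry of each unselected group is replaced by its value $\zeta$.

Take $\sigma$ uniform and independent of the background. Then $u_\sigma$ is uniform on $\mathcal K$. For short blocks, $(u_\sigma,b_\sigma^\flat)$ has exactly the law of $(\bar x,b^\flat)$.

For long blocks, condition on $u_\sigma$. The unselected groups are independent. Relative to Gaussian noise, each has density $X/\mathbb EX$, where the binomial variable $X$ counts its entries above $H-4\Lambda$. Since $\mathbb EX\ge m^3$, this density has second moment at most $1+m^{-3}$. The two joint laws therefore have $\chi^2$-divergence at most $e^{1/m}-1$, and total variation distance $o(1)$.

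By Markov's inequality, the first bound in (13) fails with probability at most $1/10+o(1)$.

By (8) and a union bound, with probability $1-o(1)$ every marked position satisfies $|H+z_{ij}-\zeta|\le18\Lambda$. Two vectors $b^\flat_\sigma$ differ in at most two marked positions per block. So for these backgrounds the second bound in (13) holds for all pairs of strings.

Averaging over backgrounds yields one for which the second bound holds and the first fails for at most a quarter of the strings. ∎

**Proposition 3** *There is an absolute constant $c>0$ with the following property. Let $R$ have degree $\tau$ and size $r$, where*

$$\alpha\big(1+(\tau-1)\kappa\big)\le\frac c{\sqrt{\log(e/\nu)}},\qquad \log(r+n)\le c\nu^2m .\tag{14}$$

*Then every measurable choice $\hat x(b)$ of stationary points has risk at least $c\alpha^2m/\log(e/\nu)$.*

*Proof* Put $D=\lfloor\nu^2m/1600\rfloor$, and let $\theta$ be as in Proposition 1. Then $\theta$ is of order $(\log(e/\nu))^{-1/2}$. For small $c$, (14) gives

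$$\alpha\big(1+(\tau-1)\kappa\big)\le\theta/2000,\qquad 2^D\ge6(r+n+4)^2\sqrt m .\tag{15}$$

Set $\epsilon=\theta\alpha\sqrt m/10$. We suppose that the risk is at most $\epsilon^2/10$ and derive a contradiction.

*A convex set containing approximate codewords.* Apply Lemma 5. For $\sigma\in\mathcal S$, let

$$\hat x_\sigma=\hat x(b^\flat_\sigma,u''_\sigma+z''),\qquad \tilde u_\sigma=\mathbb E\hat x_\sigma .$$

Then $\|\tilde u_\sigma-u_\sigma\|\le\epsilon$. Fix $\sigma_0\in\mathcal S$, and define

$$G_0(x)=G(x)-\big\langle b^\flat_{\sigma_0}+(\tau-1)u^\flat_{\sigma_0},\,x^\flat\big\rangle .$$

Define $\widetilde G_0$ from $\widetilde G$ in the same way.

The variable $G_0(\hat x_\sigma)$ is integrable. Indeed, $G_0$ has an affine minorant, and (5), tested at a fixed point of $\operatorname{dom}G$, gives an integrable upper bound. By Jensen's inequality,

$$G_0(\tilde u_\sigma)\le\mathbb EG_0(\hat x_\sigma)<\infty .\tag{16}$$

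Let $\sigma_*$ maximize $G_0(\tilde u_\sigma)$ over $\mathcal S$. Consider the set

$$\mathcal C=\Big\{x:\ \widetilde G_0(x)\le G_0(\tilde u_{\sigma_*})+1,\ \ \|x^\flat-u^\flat_{\sigma_0}\|\le2H\sqrt d,\ \ \|x''\|\le2\alpha\sqrt m\Big\}.$$

By (6), it lies in $\mathcal B$ and contains every $\tilde u_\sigma$. Its projection $C$ onto the check coordinates has a lift of size $r+n+3$.

*The width of $C$ is large.* For uniform $\sigma$, put $Y=y(\sigma)$. Put $U=\tilde u''_\sigma$ if $\sigma\in\mathcal S$, and $U=\tilde u''_{\sigma_*}$ otherwise. Then

$$\mathbb E\langle Y,U\rangle\ge\tfrac34\alpha m-\tfrac14\alpha m-\epsilon\sqrt m\ge0.4\,\alpha m .$$

Lemma 2, Proposition 1 and (15) yield

$$\mathbb EF_C(z'')\ge0.31\,\theta\alpha m-2\alpha\sqrt m .\tag{17}$$

*The width of $C$ is small.* Abbreviate $\hat x=\hat x_{\sigma_*}$. By (5), the vector $v+(0,z'')$ is a subgradient of $G_0$ at $\hat x$, where

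$$v^\flat=b^\flat_{\sigma_*}-b^\flat_{\sigma_0}+(\tau-1)(\hat x^\flat-u^\flat_{\sigma_0}),\qquad v''=u''_{\sigma_*}+(\tau-1)\hat x'' .$$

For every $x\in\mathcal C$, it follows that

$$\langle z'',x''\rangle\le G_0(\tilde u_{\sigma_*})+2-G_0(\hat x)+\langle z'',\hat x''\rangle+\langle v,\hat x-x\rangle .\tag{18}$$

Take the supremum over $x$ and then the expectation. By (16), the first three terms contribute at most $2$. The fourth contributes $\mathbb E\langle z'',\hat x''-u''_{\sigma_*}\rangle\le\epsilon\sqrt m$.

For the last term, (13) gives the following bounds in root mean square:

$$\|v^\flat\|\le\big(26\Lambda+2(\tau-1)H\big)\sqrt d,\qquad \sup_{x\in\mathcal C}\|\hat x^\flat-x^\flat\|\le4H\sqrt d,$$

$$\|v''\|\le2\tau\alpha\sqrt m,\qquad \sup_{x\in\mathcal C}\|\hat x''-x''\|\le4\alpha\sqrt m .$$

Apply Cauchy–Schwarz to the two parts separately. With (6) and (15), we obtain

$$\mathbb EF_C(z'')\le2+\epsilon\sqrt m+216\,\alpha^2m\big(1+(\tau-1)\kappa\big)\le2+0.21\,\theta\alpha m .$$

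Since $\alpha\sqrt m\ge1$ and $\theta\sqrt m\to\infty$, this contradicts (17). The risk therefore exceeds $\theta^2\alpha^2m/1000$. ∎

## 7 Choice of parameters

### 7.1 Proof of Theorem 1

Use long blocks with $\kappa=\alpha^{-2}$ and a fixed $\alpha\le1/4$. For large $m$, the ratio $\nu/\alpha^4$ lies between two positive absolute constants. We can therefore choose $\alpha\le(\bar\tau-1)/400$ so small that the first condition in (14) holds with $\tau=1$.

Proposition 2 gives part a).

Since $\Psi(H)\ge e^{-H^2}$ for large $H$, we have $m\le n\le m^{16\kappa^2+6}$. Proposition 3 then gives a constant $c_1=c_1(\bar\tau)>0$ such that every regularizer of degree $1$ and size at most $e^{c_1m}$ has risk at least $c_1m$. Part b) follows for any $c<1/(16\kappa^2+6)$ and large $m$. ∎

The exponential order in $m$ is optimal for these classes. All signals have the same norm. So if $R+\frac12\|\cdot\|^2$ is the indicator function of $\operatorname{conv}\mathcal K$, minimizing (1) almost surely returns the nearest signal. This rule has the smallest possible error probability, which is $O(m^{-7})$ by Lemma 3. Its risk is $o(1)$, and its size is at most $|\mathcal K|+1=e^{O(m)}$.

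### 7.2 Proof of Theorem 2

Use short blocks with $\alpha=25/(\bar\tau-1)\le1/4$. Then $n=1+2d+m\in[m,2m]$ and $(\bar\tau-1)\alpha\kappa=400$. Proposition 2 gives part a).

Here $\nu=d/m$ is of order $1/(\bar\tau^2\log m)$, so $\log(e/\nu)$ is of order $\ell$. Since $\bar\tau\le m^{1/5}$, we also have $\log n=o(\nu^2m)$. For a small absolute constant $c$, the hypotheses of part b) thus imply (14). Proposition 3 gives a risk at least of order $\alpha^2m/\ell$, as claimed. ∎

## 8 Conclusions

For every $\bar\tau>1$ there are denoising problems that two CNC-MM steps solve with bounded error, while every convex functional of the form (1) either has polynomially large error or needs a semidefinite description of size $\exp(n^{c})$. The convex surrogates escape this bound because their weights depend on the previous iterate, and hence on the data. Theorem 2 shows that raising the degree continues to add power, at least up to $\bar\tau$ of order $n^{1/5}$.

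The signal classes were designed for this purpose. A direct decoder also recovers them, by locating the spikes and computing the checks, so the obstruction lies in the variational form. The lower bounds concern semidefinite size and data-independent regularizers, and do not bound the running time of general algorithms. We also do not claim that the CNC-MM limit is a global minimizer. Whether a comparable gap occurs for piecewise constant images remains open.

## Appendix

We prove Proposition 1. All matrices are real. For functions on $\{\pm1\}^m$, the operator $T_\theta$ multiplies the Fourier coefficient of $y^S=\prod_{i\in S}y_i$ by $\theta^{|S|}$. For a matrix function, $\|\cdot\|_q$ denotes the $L^q$ norm of its Frobenius norm under the uniform measure.

**Lemma 6** *Let $1<p<2$, $\omega\ge1$, $\theta\ge0$ and $14\omega^p\theta^2\le p-1$. Suppose that $P\pm Q\succeq0$, and write $(P\pm\theta Q)^{1/2}=\Gamma_0\pm\Gamma_1$. Then*

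$$\operatorname{Tr}(\Gamma_0^2+\omega\Gamma_1^2)^p\le\tfrac12\operatorname{Tr}(P+Q)^p+\tfrac12\operatorname{Tr}(P-Q)^p .$$

*Proof* By continuity, assume $P\succ0$. Let $g(s)=\operatorname{Tr}(P+sQ)^p$. The integral representation of the power $p-1$ gives, for a constant $c_p>0$,

$$g''(s)=c_p\int_0^\infty t^{p-1}\operatorname{Tr}\Big[\big((P+sQ+tI)^{-1}Q\big)^2\Big]dt .$$

The map $X\mapsto\operatorname{Tr}(XQXQ)$ is increasing on positive semidefinite matrices, and $-P\preceq Q\preceq P$. Hence

$$(1+|s|)^{-2}g''(0)\le g''(s)\le(1-|s|)^{-2}g''(0).$$

Integrating, and using $\theta<1/2$, we get

$$\tfrac12\big(g(1)+g(-1)\big)-g(0)\ge(1-\log2)\,g''(0),\qquad g'(\theta)-g'(-\theta)\le4\theta g''(0).\tag{19}$$

Put $X_\pm=P\pm\theta Q$. Since $\Gamma_0^2+\Gamma_1^2=P$, we have $\Gamma_0^2+\omega\Gamma_1^2\preceq2\omega X_+$. Convexity of the trace power and operator monotonicity of $t^{p-1}$ give

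$$\operatorname{Tr}(\Gamma_0^2+\omega\Gamma_1^2)^p-g(0)\le2p\,\omega^p\operatorname{Tr}(X_+^{p-1}\Gamma_1^2).\tag{20}$$

For positive scalars $x,y$,

$$x^{p-1}(\sqrt x-\sqrt y)^2\le\max(x,y)^{p-2}(x-y)^2\le\frac{(x-y)(x^{p-1}-y^{p-1})}{p-1}.$$

Apply this to pairs of eigenvalues of $X_+$ and $X_-$. Summing with the squared inner products of their eigenvectors as weights gives

$$4\operatorname{Tr}(X_+^{p-1}\Gamma_1^2)\le\frac{\operatorname{Tr}\big[(X_+-X_-)(X_+^{p-1}-X_-^{p-1})\big]}{p-1}=\frac{2\theta\big(g'(\theta)-g'(-\theta)\big)}{p(p-1)} .$$

By (19), the right side of (20) is at most $4\omega^p\theta^2g''(0)/(p-1)\le\frac27g''(0)$. Since $\frac27<1-\log2$, the first bound in (19) completes the proof. ∎

**Lemma 7** *Let $p,\omega,\theta$ be as in Lemma 6. Let $A$ map $\{\pm1\}^m$ to positive semidefinite $r\times r$ matrices, with $\operatorname{Tr}A\le M$. Then $T_\theta A=\Gamma^{\mathsf T}\Gamma$ for a matrix function $\Gamma$ whose homogeneous parts satisfy*

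$$\|\Gamma^{=j}\|_2^2\le\omega^{-j}\Big(r\binom mj\Big)^{1-1/p}M .$$

*Proof* Let $V(y)$ be the column of blocks $\omega^{-|S|/2}y^SI_r$, indexed by $S\subset\{1,\dots,m\}$. We construct $\mathsf G\succeq0$ such that

$$T_\theta A=V^{\mathsf T}\mathsf GV,\qquad \operatorname{Tr}\mathsf G^p\le\mathbb E\operatorname{Tr}A^p .$$

For $m=0$, take $\mathsf G=A$. For the inductive step, let $P\pm Q$ be the matrices obtained from the restrictions of $A$ to $y_m=\pm1$. With $V$ formed from the first $m-1$ variables,

$$T_\theta A=V^{\mathsf T}(P+\theta y_mQ)V=V^{\mathsf T}(\Gamma_0+y_m\Gamma_1)^2V .$$

Take $\mathsf G=[\Gamma_0,\sqrt\omega\,\Gamma_1]^{\mathsf T}[\Gamma_0,\sqrt\omega\,\Gamma_1]$. Its nonzero eigenvalues are those of $\Gamma_0^2+\omega\Gamma_1^2$, so Lemma 6 closes the induction.

Now put $\Gamma=\mathsf G^{1/2}V$. Then $\|\Gamma^{=j}\|_2^2=\omega^{-j}\sum_{|S|=j}\operatorname{Tr}\mathsf G_{SS}$. This sum is the trace of $\mathsf G$ against a projection of rank $r\binom mj$. Hölder's inequality for Schatten norms gives the claim. ∎

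**Proof of Proposition 1**

*Factorization.* We follow [5, 11]. Restrict the lift of $C$ to the affine hull of its feasible set, and remove the common kernel of its matrices. The resulting inequality $\mathsf M(v)\succeq0$ is strictly feasible. By semidefinite duality, every affine function that is nonnegative on the feasible set equals $\operatorname{Tr}(A\,\mathsf M(v))$ plus a nonnegative constant, for some $A\succeq0$.

Hence there are positive semidefinite matrices $A(y)$ and $Z(u)$, of order at most $r_1=r+1$, such that

$$F_C(y)-\langle y,u\rangle=\operatorname{Tr}\big(A(y)Z(u)\big)\tag{21}$$

for all sign vectors $y$ and all values $u$ of $U$.

Restrict these matrices to the span of the ranges of the $Z(u)$. Choose a matrix of maximal determinant in $\operatorname{conv}\{Z(u)\}$, and make it the identity by a congruence, applying the dual congruence to the $A(y)$. First-order optimality gives $\operatorname{Tr}Z(u)\le r_1$. Averaging (21) over the convex combination that equals the identity gives $\operatorname{Tr}A(y)\le M:=2B\sqrt m$.

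*Approximation by a square of low degree.* Apply Lemma 7 with

$$\omega=32,\qquad p=1+\frac1{2\log(em/D)} .$$

The value of $\theta$ in Proposition 1 satisfies $14\omega^p\theta^2\le p-1$. For $j>D$ we have $\binom mj^{p-1}\le e^{j/2}$, so

$$\|\Gamma^{=j}\|_2\le\sqrt{r_1M}\,4^{-j}.$$

Bonami's inequality [20, Chapter 9] states that $\|f\|_4\le3^{j/2}\|f\|_2$ for polynomials $f$ of degree $j$. It extends to matrix functions by Minkowski's inequality. Thus $\|\Gamma^{>D}\|_4\le\sqrt{r_1M}\,2^{-D}$.

Also $\|\Gamma(y)\|_F^2=\operatorname{Tr}T_\theta A(y)\le M$ for all $y$. Truncation to degree $2D$ does not increase the $L^2$ norm. Therefore

$$(T_\theta A)^{\le2D}=(\Gamma^{\le D})^{\mathsf T}\Gamma^{\le D}+\Xi,$$

where $\Xi$ has degree at most $2D$ and

$$\|\Xi\|_2\le2\sqrt M\,\|\Gamma^{>D}\|_2+\|\Gamma^{>D}\|_4^2\le3r_1M2^{-D}.$$

*Evaluation at $(Y,U)$.* Apply $T_\theta$ to (21) in the variable $y$, and truncate to degree $2D$. Dropping the nonnegative contribution of the square gives

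$$(T_\theta F_C)^{\le2D}(y)-\theta\langle y,u\rangle\ge-r_1\|\Xi(y)\|_F .$$

Substitute $(Y,U)$ and take expectations. Polynomials of degree at most $4D$ have the same mean at $Y$ as at a uniform sign vector $\varepsilon$. This applies to the first term and to $\|\Xi\|_F^2$. Hence

$$\mathbb EF_C(\varepsilon)-\theta\,\mathbb E\langle Y,U\rangle\ge-6r_1^2B\sqrt m\,2^{-D}\ge-B .$$

Finally, conditioning on the signs of $z$ and applying Jensen's inequality gives $\mathbb EF_C(z)\ge\sqrt{2/\pi}\,\mathbb EF_C(\varepsilon)$. ∎
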